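\documentclass{siamart251216}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{braket}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\dg}{\operatorname{diag}}
\newsiamremark{remark}{Remark}

\title{Block encoding at the spectral norm via fast eigenbases of Hermitian rank-structured matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a Hermitian matrix of order $N=2^n$ whose off-diagonal blocks under
recursive bisection have rank at most $r$, as for banded, semiseparable and
hierarchically semiseparable matrices. We prove that an eigenvector matrix of $A$
can be applied with error $\varepsilon$ by an ancilla-free quantum circuit of
$O(rN\log^3N\log(N/\varepsilon))$ gates, whatever the spectrum of $A$. Hence every
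function $f(A)$ has a block encoding of this size with one ancilla, subnormalization
$\norm{f(A)}_2$ and relative error $\varepsilon$. The same holds for every $X$ with
$\rk(AX-XB)\le r$, where $B$ is a second such Hermitian matrix with eigenvalue
multiplicities at most $r$, and $A$ may also be complex diagonal. This covers
Toeplitz, Hankel and Vandermonde matrices and their inverses. The size of these
encodings is optimal in the worst case up to polylogarithmic factors. As an
application, an open XY spin chain with arbitrary couplings can be evolved for any
time in polylogarithmic depth, with all-to-all connectivity and no ancillas. The
circuits are compiled classically from the matrix in exact arithmetic, and the cost
of compiling them is not counted.
\end{abstract}

\section{Introduction}\label{sec:intro}
A quantum algorithm usually receives a matrix $X$ as the leading block $X/\alpha$ of
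a unitary circuit. It pays for the size of the circuit and for the subnormalization
$\alpha$, which cannot be smaller than $\norm X_2$. For an arbitrary matrix of order
$N$ the value $\alpha=\norm X_2$ is attained with one ancilla and $O(N^2)$ gates; see
the survey~\cite{survey}. Smaller circuits, in general with a larger $\alpha$, are
known for sparse~\cite{CLVY}, displacement-structured~\cite{Wan} and hierarchical
matrices~\cite{NKL,TL}.

Antonioli, Del Corso and Van Beeumen~\cite{ADV} draw from this literature the
principle that the quantum cost of a matrix is set by its number of parameters. They
support it by encoding a one-pair semiseparable matrix, that is, the inverse of an
irreducible symmetric tridiagonal matrix, with $\alpha=2\sqrt N$ for unit generators.
They also observe that encoding this inverse directly can be much cheaper than
inverting an encoding of the tridiagonal matrix by quantum singular value
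transformation (QSVT)~\cite{GSLW}, whose cost grows with the condition number.

The inverse is a favourable case, because its few parameters are visible as low-rank
blocks. For a tridiagonal $A$, the propagator $e^{-itA}$ and the eigenvector matrix
also depend on $O(N)$ parameters, and so does the inverse of a Toeplitz matrix. In
general these matrices are dense and their off-diagonal blocks have large rank. QSVT
pays for the evolution time, the inverse spectral gap or the condition number. To our
knowledge, the best gate count that is uniform in these quantities has been the
generic $O(N^2)$.

We show that the principle holds for all these matrices, with the smallest possible
subnormalization. Throughout the paper,
\[
  L=\log^3N\,\log(N/\varepsilon).
\]
\begin{enumerate}
\item A Hermitian matrix $A$ with hierarchical off-diagonal (HODLR) rank at most $r$
has an eigenvector matrix within $\varepsilon$ of a circuit of $O(rNL)$ gates. Every
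$f(A)$ has a one-ancilla encoding of this size with $\alpha=\norm{f(A)}_2$ and
relative error $\varepsilon$. No regularity of $f$ is needed
(Theorem~\ref{thm:main}).
\item The same encoding bounds hold for $X$, and for $X^{-1}$ if it exists, when
$\rk(AX-XB)\le r$. Here $B$ is Hermitian with HODLR rank and eigenvalue multiplicities
at most $r$, and $A$ is either as in item~1 or diagonal (Theorem~\ref{thm:disp}).
\item A quadratic Hamiltonian on $N$ fermionic modes whose coefficient matrix has
HODLR rank at most $r$ can be evolved for any time in depth $O(rL\log^3N)$, on $N$
qubits with all-to-all connectivity (Theorem~\ref{thm:fermion}).
\end{enumerate}
The encodings in the first two items need $\Omega(rN/\log N)$ gates in the worst case
(Proposition~\ref{prop:lower}). In all our results the matrix is known to a classical
compiler, and only the quantum circuit is charged.

We start from classical ideas. Divide and conquer writes an eigenvector matrix as a
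product of $\log N$ stages of Cauchy-like matrices~\cite{Cuppen}, and these can be
compressed~\cite{GE,VXCB}. Superfast solvers for displacement structure likewise pass
to Cauchy-like form~\cite{GKO} and compress it~\cite{CGSXZ,Pan}. Two things are
missing for a quantum circuit. First, the factors of a compressed representation are
not unitary, and their subnormalizations multiply, as they do in~\cite{TL}. We give
hierarchical factorizations in which no norm is lost. Second, the usual rank bounds
for a cut through the spectrum depend on the gap at the cut. We reorder the spectrum
so that every cut has polylogarithmic numerical rank, whatever the gaps.

Sections~\ref{sec:prelim} and~\ref{sec:classes} fix the circuit model and the matrix
classes, and Section~\ref{sec:BB} develops the building blocks.
Section~\ref{sec:main} states and proves the main theorem. Sections~\ref{sec:disp}
and~\ref{sec:fermion} treat displacement structure and fermions.
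Section~\ref{sec:comparison} contains the lower bound and a comparison with earlier
encodings, and Section~\ref{sec:concl} concludes.

\section{Quantum computing preliminaries}\label{sec:prelim}
\paragraph{Notation}
We assume $N=2^n$ with $n\ge1$, an integer $r\ge1$, and $0<\varepsilon\le1/2$.
Logarithms are in base two, indices start from zero, and $\norm\cdot$ is the spectral
norm. The submatrix of $X$ with rows in $R$ and columns in $C$ is $X(R,C)$. A matrix is
\emph{within $\eta$ of rank $k$} if its distance from some matrix of rank at most $k$
is at most $\eta$. This property passes to submatrices. Both parameters add when
matrices are summed, stacked or placed side by side.

\paragraph{Gates}
A \emph{gate} is an arbitrary unitary on one qubit or on any two qubits. A
\emph{layer} on $m$ qubits is a uniformly controlled one-qubit gate: we fix a target
bit, pair the indices that differ only in that bit, and apply a separate $2\times2$
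unitary to each pair. The blocks different from the identity are called
\emph{rotations}. We use four standard facts, none of which needs ancillas.
\begin{itemize}
\item[(F1)] A layer on $m$ qubits is a product of $O(2^m)$ CNOT and one-qubit
gates~\cite{MVBS}.
\item[(F2)] A one-qubit gate with $\ell\ge1$ controls is a product of $O(\ell^2)$
gates~\cite{Barenco}.
\item[(F3)] A block-diagonal unitary whose blocks have order $b=2^j\ge2$ is a product
of $b-1$ layers, which are real if the matrix is. This is the recursive cosine-sine
decomposition~\cite{MVBS}.
\item[(F4)] A permutation matrix of order $2^m$ is a product of $2m-1$ real layers.
This is the Bene\v s network~\cite{Benes}.
\end{itemize}

\paragraph{Block encodings}
We use the usual definition~\cite{GSLW}.
\begin{definition}
A unitary $U$ on $a+n$ qubits is an $(\alpha,a,\delta)$-block-encoding of
$X\in\C^{N\times N}$ if
$\norm{X-\alpha(\bra{0^a}\otimes I_N)U(\ket{0^a}\otimes I_N)}\le\delta$.
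\end{definition}

\section{Rank structure and displacement structure}\label{sec:classes}
Let $M$ be a power of two. The \emph{dyadic intervals} of $\{0,\dots,M-1\}$ are the
sets obtained from it by recursive bisection. The two halves of a dyadic interval are
\emph{siblings}, and $\tau^c$ denotes the complement of $\tau$.

\begin{definition}
A matrix $A$ of order $M$ has \emph{HODLR rank} at most $r$ if
$\rk A(\sigma,\tau)\le r$ for all siblings $\sigma,\tau$. It has \emph{HSS rank} at
most $r$ if $A(\tau,\tau^c)$ and $A(\tau^c,\tau)$ have rank at most $r$ for every
dyadic interval $\tau$.
\end{definition}

The HODLR rank never exceeds the HSS (hierarchically semiseparable) rank. A
quasiseparable matrix of order $r$ is one whose submatrices strictly above or strictly
below the diagonal have rank at most $r$. It has HODLR rank at most $r$ and HSS rank at
most $2r$. Band matrices of half-bandwidth $r$ are examples, and so are the
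semiseparable matrices of~\cite{ADV}, with $r=1$.

The \emph{displacement rank} of $X$ with respect to $(A,B)$ is $\rk(AX-XB)$. If it is
small and $A,B$ are diagonal, then $X$ is called \emph{Cauchy-like}, and the diagonal
entries are its row and column \emph{nodes}. Table~\ref{tab:disp} lists the classical
examples. In the first line, for instance, $JX-XJ$ vanishes outside the first and last
rows and columns.

\begin{table}[htbp]
\centering\small
\caption{Examples of displacement structure. The matrix $J$ has ones on its sub- and
superdiagonal and zeros elsewhere. The $z_i$ are complex, the $\lambda_j$ are real and
distinct, and the $p_j$ are orthonormal polynomials on $\R$. In every line $B$ is
Hermitian, with simple eigenvalues and HODLR rank at most one.}\label{tab:disp}
\begin{tabular}{lllc}
\hline
$X$ & $A$ & $B$ & $\rk(AX-XB)\le$\\ \hline
Toeplitz plus Hankel & $J$ & $J$ & $4$\\
Vandermonde $(z_i^{\,j})$, $z_i\ne0$ & $\dg(z_i+z_i^{-1})$ & $J$ & $2$\\
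$(p_j(z_i))$ & $\dg(z_i)$ & Jacobi matrix & $1$\\
Cauchy $(1/(z_i-\lambda_j))$ & $\dg(z_i)$ & $\dg(\lambda_j)$ & $1$\\ \hline
\end{tabular}
\end{table}

\section{Building blocks}\label{sec:BB}
Our circuits are made of permutations and of one recursive pattern, which we call a
V-cycle. We first show that V-cycles realize HSS matrices without loss of norm. We
then show how to bring Cauchy-like matrices to HSS form. In this section $M\ge2$ and
$b\ge2$ are powers of two.

\subsection{The V-cycle and its circuit}
For a matrix $\hat U$ of order $M/2$ let
\[
 \mathcal E(\hat U)=\hat U\otimes\ket0\!\bra0+I_{M/2}\otimes\ket1\!\bra1 .
\]
This matrix acts as $\hat U$ on the even indices and as the identity on the odd ones.

\begin{definition}
Every unitary of order $M\le b$ is a \emph{V-cycle of width $b$}. For $M>b$, a V-cycle
of order $M$ and width $b$ is a product $P^*\mathcal E(\hat U)P'$, where $P,P'$ are
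block-diagonal unitaries with blocks of order $b$, and $\hat U$ is a V-cycle of order
$M/2$ and width $b$. It is \emph{real} if all factors in the recursion are real.
\end{definition}

\begin{lemma}\label{lem:cost}
A direct sum of $N/M$ V-cycles of order $M$ and width $b$ is a product of
$O(b\log N)$ layers that contain $O(bN)$ rotations in total. It can be implemented on
$n$ qubits with $O(bN)$ gates. The layers are real if the V-cycles are.
\end{lemma}
\begin{proof}
Level $\ell=0,1,\dots$ of the recursion contributes at most two factors. They act only
on the $N/2^\ell$ indices whose last $\ell$ bits vanish, and there they are block
diagonal with blocks of order $\min(b,M)$. By (F3), each is a product of fewer than $b$
layers on the first $n-\ell$ qubits, conditioned on the last $\ell$ qubits being zero.
A conditioned layer is a layer on $n$ qubits with at most $N/2^{\ell+1}$ rotations. By
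(F1) and (F2) it costs $O((\ell+1)^2N/2^\ell)$ gates. Both bounds sum over $\ell$ to
$O(N)$.
\end{proof}

\subsection{Unitary HSS matrices}
The next lemma applies the elimination step of ULV solvers~\cite{CGP} to a unitary
matrix. A related decimation of Gaussian states appears in~\cite{FW}.

\begin{lemma}\label{lem:unitary}
Let $k$ be a power of two. A unitary $W$ of order $M$ and HSS rank at most $k$ is a
V-cycle of width $2k$, which is real if $W$ is.
\end{lemma}
\begin{proof}
We use induction on $M$ and may assume $M>2k$. Let $\tau$ be a dyadic interval of
length $2k$. The kernel of $W(\tau^c,\tau)$ has dimension at least $k$. Hence there are
$k$ orthonormal vectors supported in $\tau$ whose images under $W$ are supported in
$\tau$. Choose unitaries $P'_\tau$ and $P_\tau$ that map these vectors and their
images, respectively, to the $k$ odd basis vectors of $\tau$, in the same order.

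Put $P=\bigoplus P_\tau$ and $P'=\bigoplus P'_\tau$. The unitary $PWP'^*$ fixes every
odd basis vector, so it equals $\mathcal E(\hat W)$ for a unitary $\hat W$. The factors
$P,P'$ preserve the ranks of the off-diagonal blocks that belong to intervals of length
at least $2k$. Thus $\hat W$ satisfies the rank condition on intervals of length at
least $k$. On shorter intervals the condition is trivial.
\end{proof}

\subsection{Completing a contraction}
We now embed a contraction in a V-cycle. The construction is a hierarchical
counterpart of the orthogonal embedding of time-varying systems~\cite{DV}. For use in
Section~\ref{sec:disp}, rows and columns may be unevenly distributed among the
intervals.

\begin{lemma}\label{lem:completion}
Let $k$ be a power of two. Let $R,C\subseteq\{0,\dots,M-1\}$ satisfy
$|R\cap\tau|+|C\cap\tau|=|\tau|$ for all dyadic intervals $\tau$ of length
$\min(4k,M)$. Let $Y$ have rows indexed by $R$, columns indexed by $C$, and
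$\norm Y\le1$. Assume that
\[
 \rk Y(R\cap\tau,C\setminus\tau)\le k,\qquad \rk Y(R\setminus\tau,C\cap\tau)\le k
\]
for all dyadic intervals of length at least $4k$. Then there is a V-cycle $U$ of order
$M$ and width $4k$ with $U(R,C)=Y$.
\end{lemma}
\begin{proof}
The matrix $\left[\begin{smallmatrix}I&Y\\Y^*&I\end{smallmatrix}\right]$ is positive
semidefinite of order $M$, so it is the Gram matrix of $M$ vectors in $\C^M$. This gives
matrices $E,F$ with $M$ rows such that
\[
 E^*E=I,\qquad F^*F=I,\qquad E^*F=Y .
\]
If $M\le4k$, complete them to unitaries $P,P'$ with $P(:,R)=E$ and $P'(:,C)=F$, and take
$U=P^*P'$. Otherwise we use induction on $M$. Below, $\sigma$ and $\tau$ range over the
dyadic intervals of length $4k$, and $E_\tau=E(:,R\cap\tau)$, $F_\tau=F(:,C\cap\tau)$.

\emph{Local subspaces.}
Let $p=|R\cap\tau|$ and $q=|C\cap\tau|$. Since $p+q=4k$, there are integers with
\[
 \min(p,k)\le p_\tau\le p,\qquad\min(q,k)\le q_\tau\le q,\qquad p_\tau+q_\tau=2k .
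\]
Choose a $p\times p_\tau$ isometry $S_\tau$ whose range contains that of
$Y(R\cap\tau,C\setminus\tau)$. Choose a $q\times q_\tau$ isometry $T_\tau$ whose range
contains that of $Y(R\setminus\tau,C\cap\tau)^*$. Let $\Pi_\tau$ be the orthogonal
projector onto the span of the columns of
\[
 E_\tau(I-S_\tau S_\tau^*)\qquad\text{and}\qquad F_\tau(I-T_\tau T_\tau^*).
\]
Its rank is at most $2k$, so $\Pi_\tau=J_\tau J_\tau^*$ with $J_\tau$ of size
$M\times2k$. By the choice of $S_\tau$ and $T_\tau$, the displayed columns are orthogonal
to those of $E_\sigma$ and $F_\sigma$ for $\sigma\ne\tau$. Hence $\Pi_\tau E_\sigma$,
$\Pi_\tau F_\sigma$ and $\Pi_\tau\Pi_\sigma$ vanish. For
$E'_\tau=(I-\Pi_\tau)E_\tau$ and $F'_\tau=(I-\Pi_\tau)F_\tau$ it follows that
\begin{equation}\label{eq:gram}
 E_\sigma'^*E'_\tau=0,\qquad F_\sigma'^*F'_\tau=0,\qquad
 E_\sigma'^*F'_\tau=E_\sigma^*F_\tau\qquad(\sigma\ne\tau).
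\end{equation}

\emph{The reduced contraction.}
Take polar decompositions $E'_\tau S_\tau=\hat E_\tau G_\tau$ and
$F'_\tau T_\tau=\hat F_\tau H_\tau$. Here $G_\tau,H_\tau$ are positive semidefinite,
and $\hat E_\tau=E'_\tau S_\tau G_\tau^+$ and $\hat F_\tau=F'_\tau T_\tau H_\tau^+$ are
partial isometries, with $+$ denoting the pseudoinverse. Since
$E'_\tau=E'_\tau S_\tau S_\tau^*$ and $F'_\tau=F'_\tau T_\tau T_\tau^*$,
\begin{equation}\label{eq:polar}
 E'_\tau=\hat E_\tau G_\tau S_\tau^*,\qquad F'_\tau=\hat F_\tau H_\tau T_\tau^* .
\end{equation}
Place the $\hat E_\tau$ side by side to form $\hat E$, and form $\hat F$ likewise.
By~\eqref{eq:gram} the blocks of each have mutually orthogonal ranges, so
$\hat Y=\hat E^*\hat F$ has norm at most one. Moreover,
\begin{equation}\label{eq:reduced}
 \hat E_\sigma^*\hat F_\tau=G_\sigma^+S_\sigma^*\;Y(R\cap\sigma,C\cap\tau)\;T_\tau H_\tau^+
 \qquad(\sigma\ne\tau).
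\end{equation}
Index the rows and columns of $\hat Y$ by sets $\hat R,\hat C$ that have $p_\tau$ and
$q_\tau$ elements in $\hat\tau=\{i:2i\in\tau\}$. The counting hypothesis holds because
$p_\tau+q_\tau=|\hat\tau|$, and the rank hypothesis is inherited
through~\eqref{eq:reduced}. So $\hat Y=\hat U(\hat R,\hat C)$ for a V-cycle $\hat U$ of
order $M/2$ and width $4k$.

\emph{Assembly.}
The matrices
\[
 \begin{bmatrix}G_\tau S_\tau^*\\J_\tau^*E_\tau\end{bmatrix},\qquad
 \begin{bmatrix}H_\tau T_\tau^*\\J_\tau^*F_\tau\end{bmatrix}
\]
have orthonormal columns. For the first, the Gram matrix is
$E_\tau'^*E'_\tau+E_\tau^*\Pi_\tau E_\tau=I$. Put its upper rows at the positions $2i$
with $i\in\hat R\cap\hat\tau$, its lower rows at the $2k$ odd positions of $\tau$, and
zeros at the other positions of $\tau$. Let $P_\tau$ be a unitary of order $4k$ that has
these as its columns indexed by $R\cap\tau$. Define $P'_\tau$ in the same way from the
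second matrix, $\hat C$ and $C$. Let $U=P^*\mathcal E(\hat U)P'$ with
$P=\bigoplus P_\tau$ and $P'=\bigoplus P'_\tau$. By~\eqref{eq:polar}
and~\eqref{eq:gram},
\[
 U(R\cap\sigma,C\cap\tau)=E_\sigma'^*F'_\tau+\delta_{\sigma\tau}E_\tau^*\Pi_\tau F_\tau
 =E_\sigma^*F_\tau
\]
for all $\sigma,\tau$. Thus $U(R,C)=Y$.
\end{proof}

\begin{corollary}\label{cor:hss}
A nonzero $A\in\C^{N\times N}$ of HSS rank at most $r$ has a
$(\norm A,1,0)$-block-encoding with $O(rN)$ gates.
\end{corollary}
\begin{proof}
Apply Lemmas~\ref{lem:completion} and~\ref{lem:cost} with $M=2N$, $Y=A/\norm A$,
$R=C$ the set of even indices, and $k$ the least power of two with $k\ge r$. The last
qubit is the ancilla.
\end{proof}

\subsection{Restoring exact ranks}
Cauchy-like matrices satisfy the rank conditions only approximately. Part~(a) below is
a crude form of standard truncation bounds; see~\cite{KMR}.

\begin{lemma}\label{lem:round}
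Let $Y$ have order $M$. Suppose that $Y(\tau,\tau^c)$ and $Y(\tau^c,\tau)$ are within
$\eta$ of rank $k$ for every dyadic interval $\tau$, and put $\beta=4M\eta$.
\begin{itemize}
\item[(a)] There is a matrix $\tilde Y$ of HSS rank at most $k$ with
$\norm{Y-\tilde Y}\le\beta$.
\item[(b)] If $Y$ is unitary and $\beta\le1/2$, there is a unitary $W$ of HSS rank at
most $3k$ with $\norm{Y-W}\le\beta+\sqrt{5M\beta}$. It is real if $Y$ is.
\end{itemize}
\end{lemma}
\begin{proof}
(a) There are fewer than $4M$ blocks $Y(\tau,\tau^c)$ and $Y(\tau^c,\tau)$. Replace them
one after another by their truncated singular value decompositions of rank $k$. It
suffices to show that no such step increases a singular value of any of the blocks.

By symmetry, consider a step that replaces $Y(\tau,\tau^c)$ by
$\Pi Y(\tau,\tau^c)=Y(\tau,\tau^c)\Pi'$, with orthogonal projectors $\Pi,\Pi'$. The
blocks $Y(\sigma,\sigma^c)$ with $\sigma\supseteq\tau$ and $Y(\sigma^c,\sigma)$ with
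$\sigma\cap\tau=\emptyset$ are multiplied on the left by $\Pi\oplus I$. The blocks
$Y(\sigma,\sigma^c)$ with $\sigma\subset\tau$ are multiplied on the right by
$I\oplus\Pi'$. The remaining blocks do not change.

(b) The singular values of $\tilde Y$ lie in $[1-\beta,1+\beta]$. Let $\tilde Y=WT$ be its
QR factorization, where $T$ has a positive diagonal. The diagonal entries of $T$ are its
eigenvalues, so they are at least $1-\beta$. Therefore
\[
 \norm{\tilde Y-W}^2\le\norm{T-I}_F^2\le M\bigl((1+\beta)^2-2(1-\beta)+1\bigr)\le5M\beta .
\]
Block multiplication shows that HSS rank is subadditive under products. Thus
$G=\tilde Y^*\tilde Y=T^*T$ has HSS rank at most $2k$. Label by $1,2,3$ the indices
before, inside and after a dyadic interval $\tau$. The nonzero parts of $T(\tau^c,\tau)$
and $T(\tau,\tau^c)$ are
\[
 T_{12}=T_{11}^{-*}G_{12},\qquad T_{23}=T_{22}^{-*}\bigl(G_{23}-G_{21}G_{11}^{-1}G_{13}\bigr),
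\]
and both have rank at most $\rk[G_{21}\ \ G_{23}]\le2k$. Next,
\[
 T(\tau,\tau)\,T^{-1}(\tau,\tau^c)=-T(\tau,\tau^c)\,T^{-1}(\tau^c,\tau^c),
\]
and the same holds with $\tau$ and $\tau^c$ exchanged. Principal submatrices of $T$ are
invertible, so $T^{-1}$ has HSS rank at most $2k$. Hence $W=\tilde YT^{-1}$ has HSS rank
at most $3k$.
\end{proof}

\subsection{Ordering a set of real nodes}
Ranks of Cauchy-like blocks are controlled by rational functions that separate the
nodes, as in~\cite{BT}. A rational function has degree at most $d$ if its numerator and
denominator do.

\begin{lemma}\label{lem:rational}
Let $D,\Lambda$ be diagonal with $\rk(DY-Y\Lambda)\le\rho$. Let $\phi$ be a rational
function of degree at most $d$ with no pole at a node. Then
$\rk(\phi(D)Y-Y\phi(\Lambda))\le d\rho$.
\end{lemma}
\begin{proof}
Write $\phi=p/q$ in lowest terms. The polynomial $p(x)q(y)-q(x)p(y)$ is $x-y$ times a
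polynomial of degree less than $d$ in $x$. Hence
$\phi(x)-\phi(y)=(x-y)\sum_{l<d}u_l(x)v_l(y)$ at the nodes, for suitable functions
$u_l,v_l$. This gives
$\phi(D)Y-Y\phi(\Lambda)=\sum_{l<d}u_l(D)(DY-Y\Lambda)v_l(\Lambda)$.
\end{proof}

The next lemma is the reason why no spectral gap enters our bounds. It combines
Newman's rational functions~\cite{Newman} with a heavy-path ordering~\cite{ST} of the
tree of largest gaps.

\begin{lemma}\label{lem:order}
Let $S\subset\R$ have $m$ elements and let $0<\eta<1/2$. There is an enumeration
$s_1,\dots,s_m$ of $S$ with the following property. For each $t=0,\dots,m$ there is a
rational function $\phi_t$ of degree at most $d=O(\log^2(2m)\log(2m/\eta))$ such that
\[
 |\phi_t(s_i)-1|<\eta\quad(i\le t),\qquad|\phi_t(s_i)|<\eta\quad(i>t).
\]
\end{lemma}
\begin{proof}
Split $S$ at a largest gap between consecutive points, and repeat in both parts until
only singletons remain. The sets in this binary tree are the \emph{clusters}. Enumerate
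$S$ recursively, always listing first the child with fewer elements and breaking ties
arbitrarily.

\emph{An initial segment involves few clusters.}
We claim that the indicator of an initial segment of a cluster $K$ is a signed sum of at
most $2\log|K|+1$ indicators of clusters. This is clear for singletons and for $K$
itself. Let $K=K_0\supset K_1\supset\cdots$ be the chain that always follows the child
listed last, and put $K_i'=K_{i-1}\setminus K_i$. A proper initial segment is, for some
$i$, the disjoint union of $K\setminus K_{i-1}$ and an initial segment of $K'_i$. The
first set needs two terms, and $|K'_i|\le|K|/2$. The claim follows by induction.

It now suffices to approximate the indicator of each cluster on $S$, with error less than
$\eta'=\eta/(2\log m+1)$, by a rational function of degree
$O(\log(2m)\log(1/\eta'))$. For the cluster $S$ we take the constant $1$.

\emph{A cluster is well separated.}
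Let $K\ne S$ be a cluster with convex hull $[c-w,c+w]$, and let $g$ be its distance from
$S\setminus K$. A gap adjacent to $K$ was a largest gap of a cluster containing $K$. So no
gap inside $K$ exceeds $g$, and $2w\le(m-1)g$. Put $s=w+g/2\le mg/2$. Then
$|x-c|/s\le1-1/m$ on $K$ and $|x-c|/s\ge1+1/m$ on $S\setminus K$. With $\gamma=1/(2m)$,
the function
\[
 \psi(x)=\frac{s^2-(x-c)^2}{s^2+(x-c)^2}
\]
therefore maps $K$ into $[\gamma,1]$ and $S\setminus K$ into $[-1,-\gamma]$.

\emph{Sharpening.}
Let $\nu$ be the least even integer with $3^{-\nu}<\eta'$, and set
\[
 p(y)=\prod_{j=0}^{\lceil\log(2m)\rceil}(y+2^{-j})^\nu,\qquad h(y)=\frac{p(y)}{p(y)+p(-y)} .
\]
For $y\in[\gamma,1]$ every ratio $|y-2^{-j}|/(y+2^{-j})$ is at most $1$, and a ratio with
$2^{-j}\le y\le2^{1-j}$ is at most $1/3$. Hence $0\le p(-y)/p(y)\le3^{-\nu}$, and
$0\le1-h(y)=h(-y)<\eta'$. So $h\circ\psi$ is the required approximation.
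\end{proof}

\subsection{Unitary Cauchy-like matrices}
We can now give a circuit for one step of divide and conquer.

\begin{proposition}\label{prop:cauchy}
Let $W$ be unitary of order $M$, and let $D,\Lambda$ be real diagonal matrices with
$\rk(DW-W\Lambda)\le\rho$. Assume that no value occurs more than $\rho$ times on either
diagonal. For $0<\delta\le1/2$ there are permutation matrices $\Gamma,\Gamma'$ and a
V-cycle $U$ with $\norm{W-\Gamma U\Gamma'}\le\delta$. The width of $U$ depends only on
$M,\rho,\delta$ and is $O(\rho\log^2M\log(M/\delta))$. If $W$ is real, so is the V-cycle.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:order} to the set of all row and column nodes, with
$\eta=\delta^2/(320M^2)$. Permute the rows and columns of $W$ so that their nodes follow
this enumeration. Let $a_t$ and $b_t$ be the numbers of rows and of columns whose node is
among $s_1,\dots,s_t$. Let $\Pi_a$ be the projector onto the first $a$ coordinates. Then
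$\norm{\phi_t(D)-\Pi_{a_t}}<\eta$ and $\norm{\phi_t(\Lambda)-\Pi_{b_t}}<\eta$. By
Lemma~\ref{lem:rational},
\begin{equation}\label{eq:cut}
 \Pi_{a_t}W-W\Pi_{b_t}\quad\text{is within $2\eta$ of rank $d\rho$.}
\end{equation}
The same is true of $\Pi_{a_t}-W\Pi_{b_t}W^*$. This is a difference of orthogonal
projectors. It is isometric on the intersection of the range of the larger one with the
kernel of the smaller one, a subspace of dimension at least $|a_t-b_t|$. Since
$2\eta<1$, we get $|a_t-b_t|\le d\rho$.

For every $a\in\{0,\dots,M\}$ there is a $t$ with $|a-a_t|\le\rho$, and then
$|a-b_t|\le(d+1)\rho$. By~\eqref{eq:cut}, $\Pi_aW-W\Pi_a$ is within $2\eta$ of rank
$(2d+2)\rho$. For an interval $\tau$, the blocks $W(\tau,\tau^c)$ and $-W(\tau^c,\tau)$
are submatrices of a difference of two such commutators. So they are within $4\eta$ of
rank $k=(4d+4)\rho$.

Lemma~\ref{lem:round}(b) applies with $\beta=16M\eta=\delta^2/(20M)$. It gives a unitary
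of HSS rank at most $3k$ at distance at most $\beta+\delta/2\le\delta$ from $W$.
Lemma~\ref{lem:unitary}, with $3k$ rounded up to a power of two, completes the proof.
\end{proof}

\section{Eigenbases and functions of rank-structured matrices}\label{sec:main}
The following theorem is the central result of the paper. We explain the construction
in Section~\ref{sec:idea} and prove the theorem in Section~\ref{sec:assembly}.

\begin{theorem}[Fast eigenbasis and block encoding of $f(A)$]\label{thm:main}
Let $N=2^n$, $0<\varepsilon\le1/2$ and $L=\log^3N\log(N/\varepsilon)$. Let
$A\in\C^{N\times N}$ be Hermitian with HODLR rank at most $r$.
\begin{enumerate}
\item There are a unitary $Q$ with $Q^*AQ$ diagonal and a circuit $\tilde Q$ of $O(rNL)$
gates on $n$ qubits such that $\norm{Q-\tilde Q}\le\varepsilon$.
\item For every complex function $f$ on the spectrum of $A$ with $f(A)\ne0$, there is a
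$\bigl(\norm{f(A)},\,1,\,\varepsilon\norm{f(A)}\bigr)$-block-encoding of $f(A)$ with
$O(rNL)$ gates.
\end{enumerate}
Both circuits are products of $O(rL\log N)$ layers that contain $O(rNL)$ rotations in
total. Only one layer of the second circuit depends on $f$. The implied constants are
absolute.
\end{theorem}

\subsection{Idea of the construction}\label{sec:idea}
Suppose that the two diagonal halves of $A$ have been diagonalized. Coupling them is a
perturbation of rank at most $2r$, so the change from the old eigenbasis to the new one is
a unitary Cauchy-like matrix. Its nodes are the old and the new eigenvalues.

If the nodes are listed in increasing order, the usual rank bound for a cut is
proportional to the logarithm of their spread divided by the gap at the cut. For nodes
such as $\pm2^{-i}$ this bound is of order $N$. In the order of Lemma~\ref{lem:order} the
bound is polylogarithmic at every cut, and a circuit can pass to that order with
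$O(\log N)$ layers. The change of basis is then close to a V-cycle of small width. All
couplings of the same size are handled together, which leaves $\log N$ stages. The stages
are unitary, so their errors add and no subnormalization accumulates.

\subsection{Assembly and proof of Theorem~\ref{thm:main}}\label{sec:assembly}
\begin{proof}
\emph{Reduction to simple eigenvalues.}
If $A$ is a multiple of the identity, take $Q=\tilde Q=I$. Otherwise let $g$ be the least
distance between distinct eigenvalues of $A$, and put
\[
 A'=A+\frac\theta N\dg(1,\dots,N).
\]
For each dyadic interval $\tau$, the discriminant of the characteristic polynomial of
$A'(\tau,\tau)$ is a polynomial in $\theta$ that is nonzero for large $\theta$. So we can
choose $0<\theta\le\varepsilon g/(8\sqrt N)$ such that every $A'(\tau,\tau)$ has simple
eigenvalues.

Let $Q'$ be any unitary eigenvector matrix of $A'$, with columns $q'_j$ and eigenvalues
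$\lambda'_j$. Since $\norm{(A-\lambda'_jI)q'_j}\le\theta$, some eigenvalue $\lambda_j$ of
$A$ is within $\theta$ of $\lambda'_j$, and every different eigenvalue is at distance at
least $g/2$. The projection of $q'_j$ onto the eigenspace of $\lambda_j$ is therefore
within $2\theta/g$ of $q'_j$. These projections form a matrix $V$ with
\[
 AV=V\dg(\lambda_j),\qquad \norm{V-Q'}\le2\sqrt N\theta/g\le\varepsilon/4 .
\]
Since $V^*V$ commutes with $\dg(\lambda_j)$, the unitary $Q=V(V^*V)^{-1/2}$ diagonalizes
$A$. The singular values of $V$ are within $\varepsilon/4$ of $1$, so
$\norm{Q-Q'}\le\varepsilon/2$. It remains to approximate $Q'$ within $\varepsilon/2$. The
cost of doing so will not depend on $\theta$ or $g$.

\emph{Divide and conquer.}
For each dyadic interval $\tau$ write $A'(\tau,\tau)=Q_\tau\Lambda_\tau Q_\tau^*$, with
$Q_\tau=1$ for singletons and $Q_\tau=Q'$ for the whole index set. If $\tau$ has halves
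$\sigma,\sigma'$, put
\[
 W_\tau=(Q_\sigma\oplus Q_{\sigma'})^*Q_\tau,\qquad D_\tau=\Lambda_\sigma\oplus\Lambda_{\sigma'} .
\]
Telescoping gives
\begin{equation}\label{eq:telescope}
 Q'=W^{(1)}W^{(2)}\cdots W^{(n)},\qquad W^{(j)}=\bigoplus_{|\tau|=2^j}W_\tau .
\end{equation}
Furthermore,
\[
 D_\tau W_\tau-W_\tau\Lambda_\tau=-(Q_\sigma\oplus Q_{\sigma'})^*
 \begin{bmatrix}0&A(\sigma,\sigma')\\A(\sigma',\sigma)&0\end{bmatrix}Q_\tau
\]
has rank at most $2r$. No value occurs more than twice in $D_\tau$ or more than once in
$\Lambda_\tau$.

\emph{Implementing the stages.}
Apply Proposition~\ref{prop:cauchy} to each $W_\tau$, with $\rho=2r$ and
$\delta=\varepsilon/(2n)$. The norm of a direct sum is the largest norm of a summand. So
$W^{(j)}$ is within $\delta$ of a product of two permutation matrices and a direct sum of
V-cycles of a common width
\[
 b=O\bigl(r\log^2N\log(N/\varepsilon)\bigr).
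\]
By Lemma~\ref{lem:cost}, (F1) and (F4), this product takes $O(b\log N)$ layers, and
$O(bN)$ rotations and gates. Substituting in~\eqref{eq:telescope} gives a circuit
$\tilde Q$ with $\norm{\tilde Q-Q'}\le n\delta=\varepsilon/2$. Since $nb=O(rL)$, part~1
follows.

\emph{Applying the function.}
Take $Q,\tilde Q$ from part~1 with error $\varepsilon/2$, and let $Q^*AQ=\dg(\lambda_j)$.
Put $\alpha=\norm{f(A)}=\max_j|f(\lambda_j)|$. Let $U_f$ be a layer whose target is the
ancilla and whose $j$th block has leading entry $f(\lambda_j)/\alpha$. The leading block of
\[
 (I_2\otimes\tilde Q)\,U_f\,(I_2\otimes\tilde Q^*)
\]
is $\tilde Q\dg(f(\lambda_j)/\alpha)\tilde Q^*$, which is within $\varepsilon$ of
$f(A)/\alpha$.
\end{proof}

\begin{remark}[Other measures of cost]\label{rem:cost}
By Euler angles, a layer is a product of three diagonal unitaries and two Hadamard gates.
A diagonal unitary of order $N$ has an exact circuit of depth $O(\log N)$ with $O(N)$ work
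qubits that are returned to zero~\cite{STYYZ}. With work qubits, it also has a
Clifford${}+T$ circuit of error $\delta$ with
$O(\sqrt{N\log(1/\delta)}+\log(1/\delta))$ $T$ gates~\cite{GKW}. If work qubits are
allowed, the circuits of Theorem~\ref{thm:main} can thus be realized in depth
$O(rL\log^2N)$, or with $r\sqrt N\polylog(N/\varepsilon)$ $T$ gates. The same applies to
Theorem~\ref{thm:disp} below.
\end{remark}

\begin{remark}[Orthogonal polynomials]
If $A$ has simple eigenvalues, then $Q$ is unique up to the order and phases of its
columns, and these can be prescribed with $2n$ further layers. For a Jacobi matrix, $Q$ is
the normalized transform between orthogonal polynomials and their values at the Gauss
nodes. Part~1 therefore gives a nearly linear circuit for every family of orthogonal
polynomials on the real line.
\end{remark}

\section{The displacement-structured case}\label{sec:disp}
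Theorem~\ref{thm:main} lets a circuit pass to the eigenbases of two displacement
operators, where the matrix becomes Cauchy-like. This matrix need not be unitary, so we
use Lemma~\ref{lem:completion} in place of Lemma~\ref{lem:unitary}. Only the column nodes
have to be real.

\begin{theorem}\label{thm:disp}
Let $N,\varepsilon,L$ be as in Theorem~\ref{thm:main}, and let $A,B,X\in\C^{N\times N}$
with $X\ne0$. Assume that
\begin{enumerate}
\item $B$ is Hermitian with HODLR rank at most $r$, and each of its eigenvalues has
multiplicity at most $r$;
\item $A$ is Hermitian with HODLR rank at most $r$, or is any complex diagonal matrix;
\item $\rk(AX-XB)\le r$.
\end{enumerate}
Then $X$ has a $(\norm X,1,\varepsilon\norm X)$-block-encoding with $O(rNL)$ gates, which
is a product of $O(rL\log N)$ layers. If $X$ is invertible, the same holds for $X^{-1}$.
\end{theorem}

The spectra of $A$ and $B$ may interlace or coincide. Some condition on multiplicities
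is needed, since for $A=B=0$ every matrix has displacement rank zero.

\begin{proof}
Scale $X$ so that $\norm X=1$, and put $\delta=\varepsilon/4$ and $\eta=\delta/(32nN)$. Let
$Q_A,Q_B$ and $\tilde Q_A,\tilde Q_B$ be given by Theorem~\ref{thm:main} with error
$\delta$. If $A$ is diagonal, take $Q_A=\tilde Q_A=I$. The matrix $Y=Q_A^*XQ_B$ has norm
one and satisfies $\rk(DY-Y\Lambda)\le r$, where $D=Q_A^*AQ_A=\dg(z_i)$ and
$\Lambda=Q_B^*BQ_B$.

\emph{One cut through the columns.}
Enumerate the distinct eigenvalues $s_1,\dots,s_m$ of $B$ by Lemma~\ref{lem:order}. After
an arbitrarily small translation of its argument, $\phi_t$ has no pole at any $z_i$ and
still satisfies the inequalities of that lemma. Let $C_t$ be the set of columns with node
$s_t$, so that $|C_t|\le r$. Write $C_{\le t}$ and $C_{>t}$ for the corresponding unions,
and let $\Pi$ be the coordinate projector onto $C_{\le t}$. By Lemma~\ref{lem:rational},
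$\Delta=\phi_t(D)Y-Y\Pi$ is within $\eta$ of rank $dr$. Also,
\[
 \Delta(I-\Pi)=\phi_t(D)\,Y(I-\Pi),\qquad\Delta\Pi=(\phi_t(D)-I)\,Y\Pi .
\]
Call row $i$ \emph{early} for $t$ if $|\phi_t(z_i)|\ge1/2$. Otherwise call it \emph{late}
for $t$; in this case $|\phi_t(z_i)-1|\ge1/2$. Dividing the rows by these numbers shows
that
\begin{equation}\label{eq:earlylate}
 Y(\text{early for }t,\,C_{>t})\quad\text{and}\quad Y(\text{late for }t,\,C_{\le t})
 \quad\text{are within $2\eta$ of rank $dr$.}
\end{equation}

\emph{Placing the rows.}
Assign to each row $i$ a position $\pi(i)\in\{1,\dots,m\}$ by binary search. Start from
$[a,a']=[1,m]$. While $a<a'$, take the pivot $t=\lfloor(a+a')/2\rfloor$, and continue with
$[a,t]$ if $i$ is early for $t$ and with $[t+1,a']$ otherwise. The set $\mathcal P(u)$ of
pivots on the search path that ends at $u$ has at most $n$ elements. We make two claims.
\begin{itemize}
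\item If $\pi(i)\le u<m$, then $i$ is early for some $t\in\mathcal P(u)$ with $t\le u$.
\item If $\pi(i)\ge u>1$, then $i$ is late for some $t\in\mathcal P(u)$ with $t\ge u-1$.
\end{itemize}
If $\pi(i)\ne u$, take the pivot at which the paths to $\pi(i)$ and $u$ separate. If
$\pi(i)=u$, take the pivot at which the right end, respectively the left end, of the
search interval became $u$. This proves both claims.

Let $R_u=\pi^{-1}(u)$, and arrange all $2N$ rows and columns in the single list
$R_1,C_1,\dots,R_m,C_m$. Consider a cut of this list within or at an end of the segment
$R_u,C_u$. Rows before the cut have $\pi(i)\le u$, and columns after it lie in
$C_u\cup C_{>u}$. Set aside the at most $r$ columns in $C_u$. By the first claim, the rest
of this block of $Y$ is a stack of at most $n$ submatrices of blocks
in~\eqref{eq:earlylate}. So the block is within $2n\eta$ of rank $(nd+1)r$. The second
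claim gives the same bound for the rows after the cut and the columns before it.

\emph{Assembly.}
Index rows and columns by their positions in the list. This gives a partition $R,C$ of
$\{0,\dots,2N-1\}$. An interval $\tau$ is bounded by two cuts, so
$Y(R\cap\tau,C\setminus\tau)$ and $Y(R\setminus\tau,C\cap\tau)$ are within $4n\eta$ of rank
\[
 k=2(nd+1)r=O(rL).
\]
Pad $Y$ with zeros to order $2N$, apply Lemma~\ref{lem:round}(a), and restrict the result
to $R\times C$. We obtain a matrix $\tilde Y$ in which all these blocks have rank at most
$k$, with $\norm{\tilde Y-Y}\le32nN\eta=\delta$. Then $Y'=\tilde Y/(1+\delta)$ is a
contraction within $2\delta$ of $Y$.

A partition satisfies the counting hypothesis of Lemma~\ref{lem:completion}. So $Y'$ is a
submatrix of a V-cycle of order $2N$ and width $O(k)$. Two permutations move it to the
leading block and restore the original order of its rows and columns. Multiply by
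$I_2\otimes\tilde Q_A$ on the left and by $I_2\otimes\tilde Q_B^*$ on the right. The leading
block becomes $\tilde Q_AY'\tilde Q_B^*$, which is within $4\delta=\varepsilon$ of $X$. The
cost follows from Lemma~\ref{lem:cost}, (F1), (F4) and Theorem~\ref{thm:main}.

Finally, let $X$ be invertible. The matrix $A^*X^{-*}-X^{-*}B$ is the adjoint of
$X^{-1}(AX-XB)X^{-1}$. So $X^{-*}$ satisfies the hypotheses with $A^*$ in place of $A$, and
the adjoint of its circuit encodes $X^{-1}$.
\end{proof}

In particular, all the matrices in Table~\ref{tab:disp}, and their inverses when they
exist, have such encodings with $O(NL)$ gates, however ill conditioned they are.

\section{Quadratic fermionic Hamiltonians}\label{sec:fermion}
When the indices label $N$ fermionic modes, a circuit of nearly linear size has only
polylogarithmically many gates per qubit. On $N$ qubits, define the Majorana operators in
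terms of Pauli matrices by
\[
 \gamma_{2j}=Z_0\cdots Z_{j-1}X_j,\qquad\gamma_{2j+1}=Z_0\cdots Z_{j-1}Y_j .
\]
For a real antisymmetric matrix $K$ of order $2N$, let
$\mathcal H(K)=\frac i4\sum_{j,l}K_{jl}\gamma_j\gamma_l$.

We say that a unitary $G$ \emph{lifts} a real orthogonal matrix $Q$ if
$G\gamma_jG^*=\sum_lQ_{lj}\gamma_l$ for all $j$. We use the following standard properties.
Products of lifts lift the products, and $G\mathcal H(K)G^*=\mathcal H(QKQ^T)$. The unitary
$e^{-i\mathcal H(K)}$ lifts $e^K$, and $\norm{\mathcal H(K)}\le N\norm K/2$. We also use
the theorem of Constantinides et al.~\cite[Theorem~2]{routing}, which builds
on~\cite{Maskara}: every permutation of the $N$ modes has a lift of depth $O(\log^2N)$,
without ancillas or measurements.

\begin{theorem}\label{thm:fermion}
Let $N,\varepsilon,L$ be as in Theorem~\ref{thm:main}, and let $K$ be real antisymmetric
of order $2N$ with HODLR rank at most $r$. For every $t\in\R$ there is a circuit on $N$
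qubits, with gates between arbitrary pairs, that is within $\varepsilon$ of
$e^{-it\mathcal H(K)}$. It has depth $O(rL\log^3N)$ and $O(rNL\log^3N)$ gates, with
constants independent of $t$ and $K$.
\end{theorem}
\begin{proof}
Add $\theta\bigoplus_{j=1}^N\left[\begin{smallmatrix}0&j\\-j&0\end{smallmatrix}\right]$ to
$K$. By the discriminant argument of Section~\ref{sec:assembly}, all dyadic blocks
$K(\tau,\tau)$ then have simple eigenvalues, except for finitely many $\theta$. Choose such
a $\theta$ so small that $e^{-it\mathcal H(K)}$ changes by at most $\varepsilon/2$, and
keep the name $K$.

For $|\tau|\ge2$ choose a real orthogonal $Q_\tau$ that brings $K(\tau,\tau)$ to a direct
sum of antisymmetric $2\times2$ blocks, with $Q_\tau=I$ when $|\tau|=2$. Then
$\Lambda_\tau=Q_\tau^TK(\tau,\tau)^2Q_\tau$ is real diagonal, and each of its values occurs
twice. If $\tau$ has halves $\sigma,\sigma'$, then
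\[
 \rk\bigl(K(\tau,\tau)^2-K(\sigma,\sigma)^2\oplus K(\sigma',\sigma')^2\bigr)\le4r .
\]
So for $|\tau|\ge4$, Proposition~\ref{prop:cauchy} applies with $\rho=4r$ to the real
matrix $W_\tau=(Q_\sigma\oplus Q_{\sigma'})^TQ_\tau$. Let $Q$ be the matrix $Q_\tau$ of the
whole index set, and put $\delta=\varepsilon/(4N)$. Telescoping as
in~\eqref{eq:telescope} gives a product $\tilde Q$ of $O(rL\log N)$ real layers with
$\norm{Q-\tilde Q}\le\delta$.

Write each layer as a diagonal sign matrix times a layer whose blocks have determinant
one. The sign matrix is lifted by a Pauli string. If the number of minus signs is even,
take the product of the $\gamma_j$ with a minus sign, and otherwise the product of the
remaining ones. In the second factor, a layer whose target is the last bit rotates within
each mode, and it is lifted by one-qubit gates. Any other layer groups the modes into
disjoint pairs and rotates the four Majorana operators of each pair. We permute the modes
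to make the pairs adjacent, apply one two-qubit gate to each pair, and permute back. Thus
$\tilde Q$ has a lift $\tilde G$ of depth $O(rL\log^3N)$.

Since $\norm{\tilde Q^TQ-I}\le\delta$, we have $Q=\tilde Qe^E$ with $E$ real antisymmetric
and $\norm E\le2\delta$. So $G=\tilde Ge^{-i\mathcal H(E)}$ lifts $Q$, and
$\norm{G-\tilde G}\le N\delta=\varepsilon/4$. The Hamiltonian
$\mathcal H_0=\mathcal H(Q^TKQ)$ is a linear combination of the $Z_j$, so
$e^{-it\mathcal H_0}$ has depth one. The circuit $\tilde Ge^{-it\mathcal H_0}\tilde G^*$ is
within $\varepsilon/2$ of $Ge^{-it\mathcal H_0}G^*=e^{-it\mathcal H(K)}$.
\end{proof}

The open XY chain $\sum_j(a_jX_jX_{j+1}+b_jY_jY_{j+1}+h_jZ_j)$ with arbitrary real
coefficients has a matrix $K$ of half-bandwidth three, so we can take $r=3$. This includes
the disordered transverse-field Ising chain. Quadratic nearest-neighbour models on a
square lattice have $r=O(\sqrt N)$ and take $N^{3/2}\polylog(N/\varepsilon)$ gates.

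\section{Comparison with other encodings}\label{sec:comparison}
We first compare with the best possible encoding, by standard counting arguments. Let
$r\le N$ be a power of two. Let $\mathcal F$ be the real vector space of Hermitian matrices
that vanish outside their first $r$ rows and columns. Its dimension is $2rN-r^2\ge rN$. Its
elements have HSS rank at most $r$, and displacement rank at most $2r$ with respect to any
pair of diagonal matrices.

\begin{proposition}\label{prop:lower}
With any number of ancillas allowed, the following hold.
\begin{itemize}
\item[(a)] For some $X\in\mathcal F$, every exact block encoding has $\Omega(rN)$ gates.
\item[(b)] For some nonzero $X\in\mathcal F$, every block encoding with
$\alpha\le N\norm X$ and error at most $\norm X/8$ has $\Omega(rN/\log N)$ gates.
\end{itemize}
\end{proposition}
\begin{proof}
We may regard all gates as two-qubit gates. A circuit with $g\ge1$ gates touches at most
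$2g$ ancillas, so up to relabelling them it has one of at most $(n+2g)^{2g}$ layouts. For a
fixed layout, $\alpha$ times the leading block is a smooth function of $16g+1$ real
parameters. If $16g+1<rN$, these finitely many images cannot cover $\mathcal F$. This
proves (a).

For (b), suppose that $g\le N^2$ gates suffice for every nonzero $X$ in the unit ball of
$\mathcal F$. Round each gate to a $1/(16gN)$-net of $U(4)$, and round $\alpha\le N$ to a
multiple of $1/16$. This changes the encoded matrix by at most $1/8$ and leaves
$2^{O(g\log N)}$ possibilities. The unit ball of $\mathcal F$ is then covered by that many
balls of radius $1/4$, and hence by as many balls of radius $1/2$ centred in $\mathcal F$.
By volume, at least $2^{rN}$ are needed.
\end{proof}

So Corollary~\ref{cor:hss} is optimal up to a constant. For $\varepsilon\le1/8$, the
encodings of Theorems~\ref{thm:main} and~\ref{thm:disp} are optimal in the worst case up to
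a factor $O(L\log N)$.

\paragraph{Structured encodings}
The circuit of~\cite{ADV} treats one-pair matrices with $2n+2$ ancillas and a ratio
$\alpha/\norm X$ of order at least $\sqrt N$. Its authors ask for extensions to matrices
without generators, and to HSS matrices without a linear combination of unitaries over the
levels as in~\cite{NKL}. Corollary~\ref{cor:hss} gives both, with ratio one, and
Theorem~\ref{thm:main} passes from the inverse of a Hermitian tridiagonal matrix to all its
functions. Their circuit keeps two advantages. It needs no classical factorization, and it
is much smaller than ours when the generators have short preparation circuits. For
displacement structure, the linear combinations of shifts in~\cite{Wan} have a
subnormalization governed by the $\ell_1$ norm of the coefficients, and inversion costs a
further factor of the condition number. Theorem~\ref{thm:disp} incurs neither loss.

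\paragraph{General methods}
QSVT~\cite{GSLW} needs only black-box access to $A$, and calls it a number of times equal to
a polynomial degree. It is preferable when that degree is small, whereas our bound does not
depend on the degree. This is consistent with the no-fast-forwarding theorem~\cite{BACS},
which concerns black boxes. Arbitrary unitaries are now known to have circuits of
polylogarithmic depth with $N^{O(1)}$ ancillas~\cite{NSY}. At fixed accuracy they can be
implemented with $O(\log N)$ calls to an oracle of circuit size
$N^3\polylog N$~\cite{BRSL}, or with $N^{8/7}\polylog N$ $T$ gates~\cite{Liu}. No general
method can have nearly linear size, since a unitary has $N^2$ parameters. For bounded $r$,
Remark~\ref{rem:cost} gives polylogarithmic depth with $O(N)$ work qubits, or
$\sqrt N\polylog(N/\varepsilon)$ $T$ gates.

\paragraph{Special eigenbases and free fermions}
Circuits of polylogarithmic size are known for the transforms of several classical
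families of orthogonal polynomials~\cite{Hermite,PSHC}. They rely on the special form of
those families, and for them they are smaller than ours. Translation-invariant XY chains are
diagonalized through the Fourier transform~\cite{VCL}. For arbitrary couplings, the
constructions we know use $O(N^2)$ gates~\cite{Jiang,Kokcu}, or
$Nt\polylog(Nt/\varepsilon)$ gates for bounded couplings and $t\ge1$~\cite{HHKL}. Both need
only nearest-neighbour gates. With long-range gates, Theorem~\ref{thm:fermion} gives
$N\polylog(N/\varepsilon)$ for every $t$.

\section{Conclusions}\label{sec:concl}
Every Hermitian matrix of HODLR rank $r$ has an eigenbasis that can be applied within
$\varepsilon$ by $rN\polylog(N/\varepsilon)$ gates. As a result, all its functions, and the
displacement-structured matrices of Theorem~\ref{thm:disp}, have one-ancilla encodings at
their spectral norm whose size is nearly optimal in the worst case. For these classes the
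quantum cost is set by the number of parameters, and neither conditioning nor evolution time
enters.

The results are asymptotic. We have not optimized the logarithmic factors, and we report no
numerical experiments. The proofs construct the gates from dense factorizations of matrices
of order at most $2N$, in exact arithmetic. We do not give a stable compiler that runs in
nearly linear time, although superfast eigensolvers~\cite{VXCB} suggest that one may exist.
We also leave open the eigenvalue functions of nonnormal rank-structured matrices, and
Cauchy-like matrices whose row and column nodes both fill a region of the plane.

\end{document}
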